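# Integral QoS-aware Multicommodity Flows and the Price of Indivisible Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the QoS-aware Multicommodity Flow problem in directed networks when customers cannot be split. Suppose that there are $k$ commodities with inelastic demands, each able to route at most $q$ customers. For convex profit functions, the worst-case integrality gap is exactly $kH_q$, where $H_q=1+\frac12+\dots+\frac1q$. This ratio is attained in time polynomial in the input and $q$, and every smaller ratio is NP-hard. For each individual convex profit function, we determine the gap and the approximation threshold up to an absolute constant. Both are $k$ times the number of times that the profit and its slope can halve together before the profit falls by a factor of $q$. For an arbitrary non-increasing profit function, we determine both up to a factor of $O(\log q)$. The bounds for individual convex functions extend to elastic demands whose consumption function is doubling.

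## 1 Introduction

Suppose that $k$ groups of customers travel through a directed network with integer capacities. The *stretch* of a path is its weight divided by the weight of a shortest path with the same endpoints. In the *QoS-aware Multicommodity Flow* (MCF) problem of Tsaggouris and Zaroliagis [11], a unit of commodity $i$ sent along a path of stretch $x$ earns $v_i(x)$, where $v_i$ is non-increasing. Part of the demand may also be lost as $x$ grows. They give an FPTAS for maximizing the profit of a *fractional* flow. We ask what happens when every path must carry a whole number of customers, and call this the *integral QoS-aware MCF* problem.

Passengers, containers and circuits cannot be divided. A planner who has computed the fractional optimum is therefore left with three questions:

- How much of that profit can actually be collected?
- Which tariffs $v$ keep the loss small?
- Can an efficient algorithm guarantee a better ratio than rounding does?

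These questions are non-trivial already for one commodity. Flow integrality provides good integral *edge* flows, but the profit depends on how an edge flow is decomposed into paths. Some decompositions are available only fractionally.

The closest earlier work concerns a hard bound on path length, which is the case of a step function $v$. There the integrality gap is polynomially large (Baier et al. [2]), and approximation within $m^{1/2-\varepsilon}$ is NP-hard in digraphs with $m$ edges (Guruswami et al. [7]); see [8] for recent algorithms. Shepherd and Vetta [10] prove polynomial hardness for related single-sink problems. Li, McCormick and Simchi-Levi [9] show that a minimum-cost flow gives the best possible ratio for minimizing the longer of two disjoint directed paths. We know of no earlier tight bounds for profits that decay gradually and non-linearly.

In this paper we answer the three questions. Assume first that demands are inelastic and that each commodity can route at most $q$ customers. By the *threshold* we mean the best ratio achievable in polynomial time for fixed $k$ and $q$, assuming P $\ne$ NP.

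1. Over the class of convex profit functions, the integrality gap and the threshold are both exactly $kH_q$ (Theorem 1).
2. For every convex $v$, both are $\Theta(k\,\kappa_v(q))$ with absolute constants. Here $\kappa_v(q)$ counts simultaneous halvings of $v$ and of its slope (Theorem 2).
3. For every non-increasing $v$, both lie between $\Omega(k\Lambda_v(q))$ and $O(k\Lambda_v(q)\log 2q)$. Here $\Lambda_v(q)$ measures how far $v$ lies above its convex envelope (Theorem 3).

For one commodity this gives the following orders of growth, where $y=\max\{2-x,0\}$.

| Profit $v(x)$ | Gap and threshold |
|---|---|
| $x^{-\alpha}$ with $\alpha>0$, or $2^{-x}$ | $\Theta(\log q)$ |
| $y^\theta$ with $\theta>1$ | $\Theta(\log q)$ |
| $y/(1-\ln y)$ | $\Theta(\log\log q)$ |
| $y$ | $1$ |
| $y^\theta$ with $0<\theta<1$ | $\Theta(q^{1-\theta})$ |

A single algorithm attains all the upper bounds. It computes minimum-weight flows of every value and consults $v$ only to choose among them. Its analysis uses the observation behind Ford and Fulkerson's temporally repeated flows [3], and the harmonic sum familiar from uniform pricing [6].

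Most of the work is in the lower bounds. We borrow the device of replacing the crossings of a drawing by gadgets, from Garg, Vazirani and Yannakakis [5] for integrality gaps and from [7] for hardness. Our contribution is the weighted drawings, in particular the nested one of Lemma 6, which adapts to every convex tariff.

Section 2 defines the problem and the two parameters. Section 3 recalls the successive shortest path method. Section 4 contains the algorithm and the lower bounds. Section 5 treats large capacities and elastic demands, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Problem Definition and IP Formulation

Let $G=(V,E)$ be a digraph with $m$ edges and positive integer capacities $u(e)$. Commodity $i$ has the following data:

- terminals $s_i,t_i$ and a positive integer demand $d_i$;
- non-negative edge weights $wt_i$, under which the $s_i$-$t_i$ distance $\delta_i$ is positive and finite;
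- a non-increasing *profit function* $v_i:[1,\infty)\to[0,\infty)$ with $v_i(1)>0$;
- a non-decreasing *consumption function* $h_i:[1,\infty)\to[1,\infty)$.

If a fraction $f_i(x)$ of the demand is lost at stretch $x$, then $h_i=1/(1-f_i)$. Let $P_i$ be the set of $s_i$-$t_i$ paths, and let $x(p)=wt_i(p)/\delta_i$ for $p\in P_i$. The linear program of [11] is

$$\max\ \sum_{i}\sum_{p\in P_i}v_i(x(p))X_i(p)$$

$$\text{s.t.}\quad\sum_i\sum_{p\in P_i:\,e\in p}X_i(p)\le u(e)\ \ \forall e,\qquad \sum_{p\in P_i}h_i(x(p))X_i(p)\le d_i\ \ \forall i,\qquad X\ge0 .$$

We write LP for its value, and OPT for its value when all $X_i(p)$ must be integers. **Until Section 5.2, demands are inelastic**, that is, $h_i\equiv1$. Running times count an evaluation or comparison of profits as one step.

The *throughput* $q_i$ of commodity $i$ is the minimum of $d_i$ and the maximum $s_i$-$t_i$ flow value. A *$(v,k,q)$-instance* has $k$ commodities, each with profit function $v$ and throughput at most $q$. A number $\rho\ge1$ is a *barrier* for $(v,k,q)$ if both of the following hold:

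- Some planar acyclic $(v,k,q)$-instance with unit capacities has $\mathrm{LP}>\rho\cdot\mathrm{OPT}$.
- For $(v,k,q)$-instances on general digraphs with unit capacities, it is NP-hard to find an integral flow of profit at least $\mathrm{OPT}/\rho$.

We write $z_+=\max\{z,0\}$.

### 2.2 Two Parameters of a Profit Function

Let $v$ be convex, and let $v'$ be its right derivative. We allow $|v'(1)|=\infty$. A *chain* is a sequence $1\le x_1<\dots<x_\ell$ with $v(x_\ell)\ge v(1)/q$ and

$$v(x_{j+1})\le \tfrac12v(x_j),\qquad |v'(x_{j+1})|\le\tfrac12|v'(x_j)|\qquad(1\le j<\ell).$$

Let $\kappa_v(q)$ be the largest number of points in a chain. Clearly $1\le\kappa_v(q)\le1+\log_2q$.

For an arbitrary profit function $v$, its *convex envelope* is

$$\check v(x)=\inf\{\lambda v(x')+(1-\lambda)v(x''):\ x=\lambda x'+(1-\lambda)x'',\ 1\le x'\le x'',\ 0\le\lambda\le1\}.$$

This function is convex and bounded, hence non-increasing, and $\check v(1)=v(1)$. We set

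$$\Lambda_v(q)=\sup_{x\ge1}\frac{v(x)}{\check v(x)+v(1)/q},$$

which lies in $[\frac12,q]$.

For the functions of the table, with $y=(2-x)_+$, the parameters are as follows.

- For $x^{-\alpha}$, $2^{-x}$ and $y^\theta$ with $\theta>1$, we have $\kappa_v(q)=\Theta(\log q)$. Chains are given by $x_j=2^{b(j-1)}$, $x_j=j$ and $x_j=2-2^{-b(j-1)}$ respectively, where $b$ is a large enough integer constant.
- For $y/L$ with $L=1-\ln y$, the slope has absolute value $1/L+1/L^2$. Every point of a chain has $L\le1+\ln q$, and doubling $L$ at each step produces a chain. Hence $\kappa_v(q)=\Theta(\log\log q)$.
- For $y^\theta$ with $0<\theta<1$, we have $\check v=y$. Hence $\kappa_{\check v}(q)=1$ and $\Lambda_v(q)=\sup_{0\le y\le 1} y^\theta/(y+1/q)=\Theta(q^{1-\theta})$.

## 3 Review of the Successive Shortest Path Method

Consider commodity $i$ alone, with weights scaled so that $\delta_i=1$. For $0\le\tau\le q_i$, let $S(\tau)$ be the minimum weight of a flow of value $\tau$. We use the following classical facts [1, Chapter 9]. Augmenting one unit at a time along a shortest residual path yields integral flows of weight $S(1),S(2),\dots$. The function $S$ is convex, and it is linear between consecutive integers. Thus the increments $y_r=S(r)-S(r-1)$ satisfy $1=y_1\le y_2\le\cdots$.

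Decompose the flow of value $r$ arbitrarily into $r$ paths and some cycles. By minimality the cycles have weight zero, and we discard them. Let $\mathcal P_r$ be the resulting multiset of paths, and let $\mathcal P_0=\emptyset$. These families are optimal for truncated linear profits, essentially as in [3].

**Lemma 1.** *Let $g$ be affine and non-increasing, and let $r^*$ be the number of indices $r\le q_i$ with $g(y_r)>0$. Every feasible fractional flow $X$ of the commodity satisfies*

$$\sum_pX(p)\,g(x(p))_+\ \le\ \sum_{r=1}^{q_i} g(y_r)_+\ =\sum_{p\in\mathcal P_{r^*}}g(x(p)).$$

*Proof.* Write $g(x)=\alpha-\beta x$ with $\beta\ge0$. The paths on which $g$ is positive carry a flow of some value $\tau\le q_i$, so the left side is at most $\alpha\tau-\beta S(\tau)$. This function of $\tau$ has slope $g(y_r)$ on $[r-1,r]$. Its maximum is therefore $\alpha r^*-\beta S(r^*)$, which equals each of the other two expressions. □

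In particular, one commodity with profit $(2-x)_+$ has no integrality gap.

## 4 Tight Bounds for Integral QoS-aware Multicommodity Flows

### 4.1 The Algorithm

The algorithm is shown in Fig. 1. It runs in time polynomial in the input size and $q$.

```
Integral-QoS-MCF {
  for i = 1 to k {
    for r = 1 to q_i { compute the family P_r of commodity i alone }
  }
  return the most profitable family found
}
```

**Fig. 1.** The algorithm for the integral QoS-aware MCF problem.

The value LP is at most the sum of the $k$ single-commodity LP values. A ratio $\rho$ for one commodity therefore gives the ratio $k\rho$ in general. In this subsection we consider one commodity of throughput at most $q$, and write ALG for the profit returned. The family $\mathcal P_1$ shows that $\mathrm{ALG}\ge v(1)$.

**Lemma 2.** *If $v$ is convex, then $\mathrm{LP}\le H_q\cdot\mathrm{ALG}$.*

*Proof.* Interpolate $v$ linearly on the finite set formed by all path stretches and all the $y_r$, and extend it as a constant to the right. The result is convex and non-increasing. Hence it is a non-negative combination of the constant $1$ and of functions $(z-x)_+$. Applying Lemma 1 to each term gives $\mathrm{LP}\le\sum_rv(y_r)$.

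By Jensen's inequality and $S(r)/r\le y_r$,

$$\mathrm{ALG}\ge\sum_{p\in\mathcal P_r}v(x(p))\ge r\,v(S(r)/r)\ge r\,v(y_r).$$

Divide by $r$ and sum over $r$. □

The next lemma gives a bound that adapts to $v$.

**Lemma 3.** *Let $v$ be convex, and let $Y$ be a set of path stretches on which $v\ge v(1)/q$. Then $Y$ can be split into at most $\kappa_v(q)$ groups, each of which has a non-increasing affine function $g$ such that $g\le v$ at all path stretches and $v\le2g$ on the group. Consequently, $\mathrm{LP}\le(2\kappa_v(q)+1)\,\mathrm{ALG}$.*

*Proof.* Scan $Y$ in increasing order. Open a new group whenever both $v$ and $|v'|$ are at most half their values at the first point of the current group. The first points of the groups form a chain, so there are at most $\kappa_v(q)$ groups.

Let $a$ and $b$ be the first and last points of a group. If $|v'(b)|=\infty$, the group is $\{1\}$, and a steep enough line through $(1,v(1))$ serves as $g$. Otherwise take the tangent $g(x)=v(b)+|v'(b)|(b-x)$, which lies below $v$. Let $x$ belong to the group. One of two cases holds.

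- If $v(b)>v(a)/2$, then $g(x)\ge v(b)>v(x)/2$.
- If $|v'(b)|>|v'(a)|/2$, then $v(x)\le v(b)+|v'(x)|(b-x)\le2g(x)$.

Now take an optimal fractional flow. Its paths with profit below $v(1)/q$ earn at most $v(1)\le\mathrm{ALG}$ in total. Group the stretches of the other paths as above. By Lemma 1, each group earns at most $2\,\mathrm{ALG}$. □

### 4.2 Wiring Diagrams

A *diagram* $W$ has $D$ horizontal *tracks*, numbered from the top, and a sequence of *columns*. Each column has one edge of non-negative weight on each track. Between two consecutive columns, some disjoint pairs of adjacent tracks are joined by *switches*.

A *route* takes one edge from each column and may change track only through a switch. The *lines* are the $D$ routes that change track at every switch they meet. A set of routes is *ordered* if its members occupy distinct tracks, in the same top-to-bottom order, in every column. By inserting switches and columns of weight zero, we can permute the lines arbitrarily between two columns.

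We require that every route have weight at least $1$, and that some line have weight exactly $1$. A route of weight $x$ earns $v(x)$. Let $A(W)$ be the total profit of the lines, and let $B(W)$ be the largest profit of an ordered set of routes.

The idea is to build a switch in which two fractional units can cross, while two indivisible customers cannot. This follows [5,7], and the proof is given in the Appendix.

**Lemma 4.** *Let $W$ be a diagram with rational weights and at most $q$ tracks. Then every $\rho$ with $1\le\rho<kA(W)/B(W)$ is a barrier for $(v,k,q)$.*

A diagram with a single track has $A/B=1$. We now construct three better ones. The first matches Lemma 2.

**Lemma 5.** *Let $q,c\ge2$ be integers, let $N=q^c$, and let $v(x)=1/(1+\log_Nx)$. Then $v$ is convex, and some diagram with $q$ tracks and rational weights has $A/B\ge(1-1/c)H_q$.*

*Proof.* The function $v$ is the reciprocal of a positive concave function, so it is convex.

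Number the lines $1,\dots,q$, and use $q$ columns of positive weight. In each of them, the edge of line $j$ has weight $N^{j-1}/q$. In the $r$-th of them, arrange the lines from top to bottom as

$$1,\ 2,\ \dots,\ r-1,\ q,\ q-1,\ \dots,\ r .$$

Every route has weight at least $1$. Line $j$ has weight $N^{j-1}$ and earns $1/j$, so $A=H_q$.

Consider an ordered set of $n$ routes. If $n=1$, it earns at most $1$. Let $n\ge2$. The $r$-th route from the top always lies on one of the tracks $r,\dots,q-n+r$. In the $r$-th weighted column, these tracks hold the lines $q,\dots,n$. Hence each of the $n$ routes has weight at least $N^{n-1}/q=N^{n-1-1/c}$. The set earns at most $n/(n-1/c)\le1/(1-1/c)$. □

The second diagram matches Lemma 3. In it, a route can earn a large profit only by moving across many tracks. In an ordered set, such a move empties a large part of these tracks permanently.

**Lemma 6.** *For every convex $v$ and every $q$, some diagram with at most $q$ tracks and rational weights has $A/B>\kappa_v(q)/2000$.*

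*Proof.* Take a chain with $\kappa=\kappa_v(q)$ points. Moving its first point to $1$ preserves the chain conditions. Keep every third point, obtaining $1=x_1<\dots<x_\ell$ with $\ell=\lceil\kappa/3\rceil$. If $\ell=1$, a single track suffices, so assume $\ell\ge2$.

Scale $v$ so that $v(x_\ell)=1$, and put

$$w_j=v(x_j),\qquad\Delta_j=x_{j+1}-x_j,\qquad\sigma_j=(w_j-w_{j+1})/\Delta_j .$$

Whenever the terms are defined, we have

$$w_{j+1}\le w_j/8,\qquad\sigma_{j+1}\le\sigma_j/2. \tag{1}$$

The first inequality is immediate. For the second, let $a=|v'(x_{j+1})|$, and let $\eta_1,\eta_2,\eta_3$ be the drops of $v$ over the three original steps from $x_j$ to $x_{j+1}$. The average rates of decrease on these steps are at least $4a$, $2a$ and $a$. Since $v$ halves at each step, $\eta_1\ge2\eta_3$. Therefore

$$a\Delta_j\le\eta_1/4+\eta_2/2+\eta_3\le(\eta_1+\eta_2+\eta_3)/2,$$

and so $\sigma_{j+1}\le a\le\sigma_j/2$.

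*Construction.* Let $c_j$ be the largest power of two not exceeding $w_j$. Then $c_\ell=1$ and $c_{j+1}\le c_j/8$. Use $D=c_1\le q$ tracks. For each $j$, divide the tracks into consecutive blocks of size $c_j$, called *$j$-cells*. These partitions are nested. Number the *positions* in a $j$-cell from $1$ to $c_j$, downwards if $j$ is odd and upwards if $j$ is even.

The diagram starts with a column in which all weights are $1$. It continues with *stages* $j=1,\dots,\ell-1$. Stage $j$ has $c_j$ columns, and it treats every $j$-cell in the same way:

- In column $t$, the edge at position $t$ has weight zero and is called *free*. All other edges have weight $\Delta_j/c_j$.
- Between columns $t$ and $t+1$, a switch joins positions $t$ and $t+1$.

There are no other switches.

A route whose position in column $t$ is smaller than $t$ meets no further switch in that stage. Hence the free edges that a route uses in stage $j$ lie on an interval of tracks. We call this interval its *ride*, and denote its size by $n_j\ge0$. The weight of the route is

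$$x=1+\sum_{j<\ell}\Delta_j\,(1-n_j/c_j). \tag{2}$$

*Profit of the lines.* In each $j$-cell, the line that starts stage $j$ at position $1$ has $n_j=c_j$. Call it *fast* in stage $j$. All other lines have $n_j=0$. A fast line ends the stage at position $c_j$, which is position $1$ of a $(j+1)$-cell. It is therefore fast in all later stages.

By (2), a line that is first fast in stage $j$ has weight $x_j$, and a line that is never fast has weight $x_\ell$. Stage $j$ has $D/c_j$ fast lines. So for every $j\le\ell$, at least $\frac78D/c_j$ lines have weight $x_j$. Each of them earns $w_j\ge c_j$, and hence

$$A\ge\tfrac78\,\ell D. \tag{3}$$

*Charging profit to rides.* For an integer $b\ge0$, call a ride in stage $j$ *$b$-long* if $j+b<\ell$ and $n_j\ge c_{j+b+1}/16$.

Consider a route of weight $x$ with $v(x)\ge2$. Let $i\ge1$ be the least index with $v(x)\ge2w_{i+1}$. Then $x<x_{i+1}$, and we claim that

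$$\sigma_i(x_{i+1}-x)\ge v(x)/4 .$$

If $x\ge x_i$, convexity shows that the left side is at least $v(x)-w_{i+1}\ge v(x)/2$. If $x<x_i$, then $i>1$, and the left side is at least $w_i-w_{i+1}\ge w_i/2$. This exceeds $v(x)/4$ by the minimality of $i$.

On the other hand, (1), (2) and $\sigma_j\Delta_j\le w_j<2c_j$ give

$$\sigma_i(x_{i+1}-x)\le\sum_{j\le i}\sigma_i\Delta_j\frac{n_j}{c_j}\le2\sum_{j\le i}2^{j-i}n_j .$$

Thus $\sum_{j\le i}2^{j-i}n_j\ge v(x)/8$. The terms with $n_j<c_{i+1}/16$ contribute at most $c_{i+1}/8\le v(x)/16$. Every other term comes from an $(i-j)$-long ride, and these terms sum to at least $v(x)/16$.

Now fix an ordered set of routes, and let $L_b$ be the total size of its $b$-long rides. The set has at most $D$ routes, so its profit is at most

$$2D+16\sum_{b\ge0}2^{-b}L_b. \tag{4}$$

*Bounding the long rides.* Fix $b$ and let $\gamma=2b+4$. Consider a $b$-long ride $I$ of a route $p$ in a stage $j$ with $j+\gamma<\ell$. Its size satisfies

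$$|I|\ge 8^{b+3}c_{j+\gamma}/16\ge(4\gamma+2)\,c_{j+\gamma}.$$

At the end of stage $j$, the only route in $I$ is $p$. To see this, let $I$ consist of positions $t,\dots,t'$, so that $p$ ends the stage at $t'$. A route of the same cell whose position is smaller than that of $p$ is at a position smaller than $t$ in column $t$, and it stays there. A route whose position is larger than that of $p$ ends at a position larger than $t'$, because the set is ordered.

In each stage, two adjacent tracks are joined by at most one switch. Hence at most two routes enter $I$ per stage, and at most $2\gamma-1$ routes lie in $I$ when stage $j+\gamma$ starts. Also, at most two $(j+\gamma)$-cells meet $I$ without being contained in it. The $(j+\gamma)$-cells that are contained in $I$ and empty at that moment therefore cover at least

$$|I|-(2\gamma+1)c_{j+\gamma}\ge|I|/2$$

tracks. Assign these tracks to the ride. From stage $j+\gamma$ on, every switch lies inside a $(j+\gamma)$-cell, so no route uses the assigned tracks again.

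Restrict attention to the stages in one residue class modulo $\gamma$. Rides in the same stage are disjoint, since each track has one free edge per stage. Rides in later stages of the class avoid all tracks assigned earlier. So no track is assigned twice within the class, and its $b$-long rides with $j+\gamma<\ell$ have total size at most $2D$. The class has at most one further stage, which contributes at most $D$. Summing over the classes gives $L_b\le3(2b+4)D$.

Since $\sum_{b\ge0}2^{-b}(2b+4)=12$, the bound (4) gives $B\le578D$. Together with (3), this yields $A/B>\ell/661>\kappa/2000$.

Finally, replace each $\Delta_j$ by a nearby positive rational. Routes of weight $1$ keep their weight, and $v$ is continuous on $(1,\infty)$. The strict inequality therefore survives. □

The third diagram exploits non-convexity. Its lines share the light edges equally, whereas an ordered set can give these edges only to its topmost routes.

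**Lemma 7.** *For every profit function $v$, every $q$ and every $\rho<\Lambda_v(q)/2$, some diagram with at most $q$ tracks and rational weights has $A/B>\rho$.*

*Proof.* If $\rho<1$, a single track suffices. So let $\rho\ge1$, which forces $q>2$. By the definition of $\Lambda_v(q)$, we can write some $x$ as $\lambda x'+(1-\lambda)x''$, with $1\le x'\le x''$, so that

$$v(x)>2\rho\,(\mu+v(1)/q),\qquad\text{where }\mu=\lambda v(x')+(1-\lambda)v(x'').$$

Since $v(x)>\mu$, we have $x'<x''$ and $0<\lambda<1$. Put $N=q-1$ and $N'=\lfloor\lambda N\rfloor+1\le N$.

Use $N$ tracks and $N$ weighted columns. In each of these columns, the top $N'$ edges have weight $x'/N$ and the others have weight $x''/N$. Shift the lines cyclically between the columns, so that every line visits every track once. Add one more track, of total weight $1$ and with no switches.

Since $N'>\lambda N$, each of the first $N$ lines has weight strictly below $x$. Hence $A\ge q\,v(x)$. In an ordered set of routes on the first $N$ tracks, only the top $N'$ routes can ever use an edge of weight $x'/N$. Hence

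$$B\le v(1)+N'v(x')+(N-N')v(x'')\le2v(1)+N\mu\le2q\,(\mu+v(1)/q).$$

Both estimates remain valid if the weights $x'/N$ and $x''/N$ are raised slightly to rationals. □

### 4.3 The Main Results

We can now state the three theorems. Demands are inelastic in all of them.

**Theorem 1.** *Suppose that there are $k$ commodities, each with a convex profit function and throughput at most $q$. Then the algorithm of Fig. 1 earns at least $\mathrm{LP}/(kH_q)$. Conversely, every $\rho$ with $1\le\rho<kH_q$ is a barrier for $(v,k,q)$ for some convex $v$.*

*Proof.* The upper bound is Lemma 2. For the lower bound, apply Lemma 4 to the diagram of Lemma 5 with $c$ large, or to a single track if $q=1$. □

**Theorem 2.** *Let $v$ be convex and $\kappa=\kappa_v(q)$. On $(v,k,q)$-instances, the algorithm earns at least $\mathrm{LP}/(k(2\kappa+1))$. Every $\rho$ with $1\le\rho\le k\kappa/2000$ is a barrier for $(v,k,q)$.*

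*Proof.* Combine Lemmas 3, 4 and 6. □

**Theorem 3.** *Let $v$ be any profit function, $\Lambda=\Lambda_v(q)$ and $\kappa=\kappa_{\check v}(q)$. On $(v,k,q)$-instances, the algorithm earns at least $\mathrm{LP}/(k\Lambda(2\kappa+2))$. Every $\rho$ with*

$$1\le\rho<k\cdot\max\Big\{\frac\Lambda2,\ \frac{\kappa}{4000\,\Lambda}\Big\}$$

*is a barrier for $(v,k,q)$.*

*Proof.* We have $\check v\le v\le\Lambda(\check v+v(1)/q)$. Use a subscript to indicate the profit function. The families $\mathcal P_r$ do not depend on that function, so $\mathrm{ALG}_{\check v}\le\mathrm{ALG}_v$. For one commodity, Lemma 3 gives

$$\mathrm{LP}_v\le\Lambda(\mathrm{LP}_{\check v}+v(1))\le\Lambda(2\kappa+2)\,\mathrm{ALG}_v .$$

The first lower bound follows from Lemmas 4 and 7. For the second, take the diagram of Lemma 6 for $\check v$. It has at most $q$ tracks and a route of weight $1$. Hence $B_v\le\Lambda(B_{\check v}+v(1))\le2\Lambda B_{\check v}$, while $A_v\ge A_{\check v}$. Now apply Lemma 4. □

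Since $\kappa\le1+\log_2q$, the two bounds of Theorem 3 differ by a factor of $O(\log 2q)$. The theorem also identifies the tariffs for which indivisibility costs only a constant factor. For one commodity, the integrality gap stays bounded as $q\to\infty$ if and only if both $\Lambda_v(q)$ and $\kappa_{\check v}(q)$ stay bounded.

## 5 Extensions

### 5.1 Large Capacities

The throughput may be exponential in the input size. In that case we combine our algorithm with the FPTAS of [11, Theorem 2]. For any $\varepsilon>0$, the FPTAS returns a flow of profit at least $\mathrm{LP}/(1+\varepsilon)$, as a list of paths, in time polynomial in the input and $1/\varepsilon$.

**Theorem 4.** *Consider one commodity with inelastic demand. If its profit function is convex, an integral flow of profit at least $\mathrm{LP}/((1+\varepsilon)(1+H_{m+1}))$ can be found in time polynomial in the input and $1/\varepsilon$. For each of the functions $2^{-x}$, $x^{-\alpha}$ and $(2-x)_+^\theta$, with rational $\alpha>0$ and $\theta>1$, there is a $c>0$ such that approximation within $c\log m$ is NP-hard.*

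*Proof.* Run the FPTAS, and let $X$ be an optimal basic solution of the LP restricted to the paths it returns. Then $X$ uses at most $m+1$ paths. The flow $\lfloor X\rfloor$ is integral and feasible. The remainder $X-\lfloor X\rfloor$ is feasible for the demand $\min\{d,m+1\}$. By Lemma 2, our algorithm run with this demand earns at least a $1/H_{m+1}$ fraction of the remainder's profit. Return the better of the two integral flows.

For hardness, use the reduction of Lemma 4 with $q$ equal to the size of the given two-path instance. Build the diagram of Lemma 6 from the explicit chains of Section 2.2. These have $\Omega(\log q)$ rational points of $O(\log q)$ bits each, and $\log_2v$ is rational at these points. The diagram has $O(q^2)$ edges and can thus be built in polynomial time. It has $A/B=\Omega(\log q)$, and the network has $m=q^{O(1)}$ edges. □

### 5.2 Elastic Demands

Now let the commodities have a consumption function $h$. We assume $h(1)\le d_i$, since otherwise commodity $i$ cannot serve any customer. Modify the algorithm as follows: sort each $\mathcal P_r$ by increasing stretch, and keep the longest prefix that meets the demand constraint. We still have $\mathrm{ALG}\ge v(1)$.

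**Theorem 5.** *Let $v$ be convex, let $\kappa=\kappa_v(q)$, and suppose that $h(2x)\le Ch(x)$ for all $x\ge1$. On $(v,k,q)$-instances with consumption function $h$ and $h(1)\le d_i$, the modified algorithm earns at least*

$$\frac{\mathrm{LP}}{k\max\{8\kappa+2,\ 16C^2\}}.$$

*Moreover, the barriers of Theorems 1–3 remain valid for every consumption function.*

*Proof.* In the networks of Lemma 4, the capacities alone limit the throughput to $q$. We may therefore raise the demands until their constraints are vacuous. This proves the last claim.

For the upper bound, consider one commodity with demand $d$ and an optimal fractional flow. Put $\phi=\mathrm{LP}/(2d)$. The paths with $v<\phi h$ earn at most $\mathrm{LP}/2$, and those with $v<v(1)/q$ earn at most $v(1)$. If $\mathrm{LP}\le2v(1)$, we are done. Otherwise the remaining paths earn at least $R=\mathrm{LP}/2-v(1)>0$. Let $z$ be the largest stretch among them, so that $v(z)\ge\phi h(z)$.

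Apply Lemma 3 to their stretches. Some group earns at least $R/\kappa$. Let $g$ be its affine function, and set

$$\tilde g(x)=g(x)-\frac{v(z)}{4z}\,x .$$

On the group, $\tilde g\ge v/2-v(z)/4\ge v/4$. The fractional flow is also feasible for inelastic demand, so Lemma 1 applies to $\tilde g$. It gives a family $\mathcal P_r$ in which the paths with $\tilde g>0$ earn at least $R/(4\kappa)$. These paths form a prefix $\mathcal Q$ of the sorted family.

A path of $\mathcal Q$ with stretch $x$ has $v(x)>v(z)x/(4z)$. Since $v$ is non-increasing, this implies $x<4z$ and $v(x)\ge v(z)/4$. Therefore

$$v(x)\ge\phi h(z)/4\ge\phi h(x)/(4C^2).$$

If the algorithm keeps all of $\mathcal Q$, then $R\le4\kappa\,\mathrm{ALG}$, and so $\mathrm{LP}\le(8\kappa+2)\mathrm{ALG}$. Otherwise, the kept paths and the next path of $\mathcal Q$ together consume more than $d$. They then earn more than $\phi d/(4C^2)=\mathrm{LP}/(8C^2)$. They also earn at most $\mathrm{ALG}+v(1)\le2\,\mathrm{ALG}$, so $\mathrm{LP}\le16C^2\mathrm{ALG}$. □

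For example, the power laws $v(x)=x^{-\alpha}$ and $h(x)=x^\beta$ have gap and threshold $\Theta(k\log q)$ for all fixed $\alpha>0$ and $\beta\ge0$.

Some growth condition on $h$ is necessary. Take $v\equiv1$, $h(x)=2^{x-1}$ and $q\ge3$. Use the diagram of Lemma 7 with $N=q-1$, $N'=1$, $x'=1$ and $x''=N^2+1$. All its lines have weight at most $N^2-N+1$, so together they fit the demand $d=q\,2^{N^2-N}$. A single route of weight $x''$ exceeds this demand. An ordered set can thus serve only two customers, and the gap is at least $q/2$, although $\kappa_v(q)=1$.

## 6 Conclusions

We determined how much of the fractional profit of a QoS-aware flow can be collected from indivisible customers. With inelastic demands, the answer is exact for the class of convex tariffs and tight up to a constant for each convex tariff. In both cases, successive shortest paths match the NP-hardness threshold to the same accuracy.

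Two questions remain open. The first is to remove the logarithmic factor between the bounds for non-convex tariffs. The second concerns hardness in restricted networks: our gap instances are planar and acyclic, but our hardness proofs use general digraphs.

## A APPENDIX

### A.1 Proof of Lemma 4

A *two-path instance* is a digraph $\Gamma$ with distinct terminals $a_1,b_1,a_2,b_2$. It is *linked* if it contains edge-disjoint $a_1$-$b_1$ and $a_2$-$b_2$ paths. Deciding this is NP-complete [4]. We may assume that $b_1$ is reachable from $a_1$ and that $b_2$ is reachable from $a_2$.

*The network.* Let $W$ have $D\le q$ tracks. Stack $k$ copies of $W$ on top of each other. Append switches and columns of weight zero that reverse the order of the $k$ blocks of lines. Let $s_i$ be the common start, and $t_i$ the common end, of the lines of copy $i$. Give every commodity the demand $D$.

Replace every switch by a copy of $\Gamma$ with zero weights. The upper and lower incoming edges enter at $a_1$ and $a_2$, respectively. The lower and upper outgoing edges leave from $b_1$ and $b_2$, respectively. All capacities are $1$.

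Every $s_i$-$t_i$ path has the weight of a route of $W$, and every line on its own can be followed through the network. Hence $\delta_i=1$, and stretch equals weight.

*If $\Gamma$ is linked*, all lines can be routed edge-disjointly. Hence $\mathrm{OPT}\ge kA$.

*If $\Gamma$ is not linked*, consider an integral flow, that is, a set of edge-disjoint paths. Two paths that meet in a switch leave it on different tracks. They cannot both change track, so both keep their tracks. A path that is alone in a switch passes no other path. The paths therefore form an ordered set.

Two paths of different commodities would start in one order and end in the other. So the flow serves only one commodity, and it induces an ordered set of routes in that commodity's copy of $W$. Hence $\mathrm{OPT}\le B$.

Let $\rho<kA/B$. If $\Gamma$ is linked, a $\rho$-approximate solution earns more than $B$ and so is not ordered. If $\Gamma$ is not linked, every solution is ordered. Checking this property decides the two-path instance, which proves NP-hardness.

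*The integrality gap.* We use a specific $\Gamma$. Take four vertex-disjoint edges $e_{11},e_{12},e_{21},e_{22}$, arranged as a $2\times2$ grid. For $r=1,2$, add connecting edges that form a *horizontal* path $a_1,e_{r1},e_{r2},b_1$ and a *vertical* path $a_2,e_{1r},e_{2r},b_2$. This digraph is acyclic. It can be drawn in a disc with $a_1,a_2,b_1,b_2$ on the boundary in this order. The whole network is therefore planar and acyclic.

Every $a_1$-$b_1$ path contains both $e_{r1}$ and $e_{r2}$ for some $r$. Every $a_2$-$b_2$ path contains both $e_{1c}$ and $e_{2c}$ for some $c$. Two such paths share $e_{rc}$, so $\Gamma$ is not linked and $\mathrm{OPT}\le B$.

On the other hand, split each line into two halves. In each copy of $\Gamma$, send the halves of one line along the two horizontal paths, and the halves of the other along the two vertical paths. Every edge then carries at most one unit. Hence $\mathrm{LP}\ge kA>\rho\cdot\mathrm{OPT}$. □
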